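# Hidden-State Limits on the Approximation of Fading-Memory Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits a recurrent neural network (RNN), or any other recursive scheme, must carry from one time step to the next to approximate a Lipschitz fading-memory system with error $\epsilon$. The natural guess is the metric entropy of the set of past inputs. For summable weight sequences, we show that this guess is exact at all small $\epsilon$ if and only if the weight of each past input is an integer multiple of the next. For weights decaying like $\beta^{-\ell}$, the minimum number of states exceeds the covering number of the past by the factor $\epsilon^{-\kappa(\beta)/\log\beta+o(1)}$. Here $\kappa(\beta)$ is given by a variational formula and vanishes precisely for integer $\beta$. For polynomially decaying weights, the number of bits exceeds the metric entropy already in the leading constant, whatever the decay exponent.

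## 1 Introduction

An RNN stores information in two places. Its weights describe the system being approximated, and its hidden state summarizes the inputs received so far. Pan, Hutter, and Bölcskei [1] studied the weights. For Lipschitz fading-memory (LFM) systems with exponential (ELFM) or polynomial (PLFM) decay, they constructed RNNs whose description length matches the metric entropy of the system class in order, type, and generalized dimension. The hidden state of these networks is a delay line of real numbers, and its size in bits is not considered.

The present paper studies that size. For an LFM system with weight sequence $w$, an input in $[-D,D]$ received $\ell$ steps ago matters up to an error of $\epsilon/w[\ell]$. The $\epsilon$-covering number of the set of pasts is therefore
$$N(\epsilon;w)=\prod_{\ell\ge1}\left\lceil\frac{Dw[\ell]}{\epsilon}\right\rceil,\tag{1}$$
and one expects this many states to suffice. Each state, however, has to be computed from its predecessor. An input filed under one of three equal subintervals cannot later be filed under one of two. Can this obstacle be removed by coding many inputs jointly, or by adapting to the signal?

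In general it cannot. Let $S(\epsilon;w)$ be the number of states needed for the hardest system in the class. We prove the following.

- For summable $w$, one has $S=N$ at all small $\epsilon$ exactly when $w[\ell]/w[\ell+1]$ is an integer for every $\ell\ge1$ (Theorem 3.5).
- For $w[\ell]=a\beta^{-\ell}$, one has $S/N=\epsilon^{-\kappa(\beta)/\log\beta+o(1)}$, with $\kappa(\beta)>0$ unless $\beta$ is an integer (Theorem 4.6). The exponent tends to infinity as $\beta\downarrow1$.
- For $w[\ell]=a(1+\ell)^{-p}$, the ratio $\log S/\log N$ converges to a limit strictly larger than one (Theorem 5.2).

In each case the lower bounds hold for a single system that does not depend on $\epsilon$.

*Related work.* Fading memory was formalized in [2], and (1) is the exact covering number of a hyperrectangle given in [3]. Finite-state approximations of control systems are constructed in, e.g., [4, 5]. Lower bounds on their size are derived by rate-distortion theory for autonomous systems in [6]. Packing bounds for recurrent states appear in [7], and [8] determines the number of real linear modes needed for algebraic memory. That a cover may have to grow before it can be updated recursively is classical in switching theory [9], and related gaps in stochastic prediction are studied in [10]. Our arguments draw on successive refinement [11, 12, 13], hierarchical covering [14], and dithered quantization [15]. For LFM systems, packing and quantized delay lines give the elementary bounds of Lemma 3.2. We are not aware of earlier work that decides what happens between these bounds.

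*Organization of the paper.* Section 2 defines the problem. Section 3 treats general weight sequences, and Sections 4 and 5 treat ELFM and PLFM systems. Auxiliary proofs are collected in the appendix.

*Notation.* We write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$, $\log=\log_2$, and $\operatorname{fr}(v)=v-\lfloor v\rfloor$. Entropy, differential entropy, mutual information, and relative entropy are denoted by $\mathsf H,\mathsf h,\mathsf I,\mathsf D$ and measured in bits. We use their standard properties [16], in particular that
$$\log|\mathcal Q|\ge\mathsf H(Q)\ge\sum_i\mathsf I(X_i;Q)\tag{2}$$
if $Q$ takes values in the finite set $\mathcal Q$ and the $X_i$ are independent.

## 2 Problem setup and state complexity

### 2.1 Lipschitz fading-memory systems

We fix $D>0$ and use the functional description of LFM systems from [1, Section 3].

**Definition 2.1** (LFM systems [1]). Let $w:\mathbb N_0\to(0,1]$ be non-increasing with limit zero. The class $\mathcal G(w)$ consists of the systems
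$$(Gx)[t]=g(x[t],x[t-1],\dots),\qquad x\in[-D,D]^{\mathbb Z},$$
where $g(0)=0$ and
$$|g(u)-g(v)|\le\|u-v\|_w:=\sup_{\ell\ge0}w[\ell]\,|u_\ell-v_\ell|.$$
The systems are ELFM if $w[\ell]=a\beta^{-\ell}$ and PLFM if $w[\ell]=a(1+\ell)^{-p}$, with $a\in(0,1]$, $\beta>1$, and $p>0$.

### 2.2 Finite-state approximation

**Definition 2.2** (State complexity). A *machine* has a finite state set $\mathcal Q$, an initial state $q[-1]$, and arbitrary maps $\sigma,\omega$ with
$$q[t]=\sigma(q[t-1],x[t]),\qquad y[t]=\omega(q[t-1],x[t]),\qquad t\ge0.$$
It *$\epsilon$-approximates* $G$ if $|y[t]-(Gx)[t]|\le\epsilon$ for all $t\ge0$ and all inputs vanishing at negative times. We write $S(\epsilon;G)$ for the least number of states of such a machine, and
$$S(\epsilon;w):=\sup_{G\in\mathcal G(w)}S(\epsilon;G).$$

The recursion and the error criterion are those of [1]. Every RNN whose hidden state is stored in $b$ bits is a machine with at most $2^b$ states, whatever its weights and activation function. Both $\sigma$ and $\omega$ may depend on $G$ and $\epsilon$.

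## 3 State complexity of LFM systems

We first remove the system from the problem. Rescale $[-D,D]$ affinely to $[0,1]$ and call the rescaled inputs *letters*. The letter of *age* $\ell\ge1$ in a finite word is the $\ell$-th from the end. It is taken to be $1/2$ if the word is shorter than $\ell$.

A *profile* is a positive non-decreasing sequence $r=(r_\ell)_{\ell\ge1}$ tending to infinity. We set
$$T:=|\{\ell:r_\ell<1\}|,\qquad n_\ell:=\lceil1/r_\ell\rceil.$$
The profile associated with $(\epsilon,w)$ is $r_\ell=\epsilon/(Dw[\ell])$, for which $N(\epsilon;w)=\prod_\ell n_\ell$.

**Definition 3.1** (Tracker). An *$r$-tracker* is a machine without output such that, whenever two words lead to the same state, their letters of age $\ell$ differ by at most $r_\ell$ for every $\ell$. The least number of states of an $r$-tracker is denoted by $S_{\rm tr}(r)$.

For a reachable state $q$, let $I_\ell(q)$ be the smallest closed interval containing the letters of age $\ell$ of all words leading to $q$. Then
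$$|I_\ell(q)|\le r_\ell,\qquad u\in I_1(\sigma(q,u)),\qquad I_\ell(q)\subset I_{\ell+1}(\sigma(q,u)).\tag{3}$$
Keep these intervals, enumerate the states, and replace $\sigma(q,u)$ by the first state satisfying the inclusions in (3). By induction on the word length, the result is again a tracker. We may thus assume that each $\sigma(q,\cdot)$ is constant on the members of a finite partition into intervals. In particular, it is measurable.

**Lemma 3.2.** *Every profile satisfies $S_{\rm tr}(r)\ge\prod_\ell n_\ell$. If $0<t_\ell\le r_\ell$ for $\ell\le T$ and $t_{\ell+1}/t_\ell\in\mathbb N$ for $\ell<T$, then $S_{\rm tr}(r)\le\prod_{\ell\le T}\lceil1/t_\ell\rceil$.*

*Proof.* The interval $[0,1]$ contains $n_\ell$ points more than $r_\ell$ apart. Words of length $T$ formed from these points lead to distinct states.

For the upper bound, store for each age $\ell\le T$ the cell $[it_\ell,(i+1)t_\ell)$ containing the letter, with the point $1$ attached to the cell on its left. These partitions are nested, so the state can be updated. ∎

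The next result shows that one fixed system forces every machine approximating it to be a tracker.

**Lemma 3.3.** *Let $r$ be the profile associated with $(\epsilon,w)$. Then $S(\epsilon;w)\le S_{\rm tr}(r)$. If $J\in\mathbb N$ and $\sum_i2^{i/J}w[2^i]<\infty$, there exist $G^*\in\mathcal G(w)$ and $\epsilon_0>0$ such that*
$$S(\epsilon;G^*)\ge S_{\rm tr}(r_J,r_{J+1},\dots)\qquad\text{for all }\epsilon<\epsilon_0.$$
*For summable $w$ one can take $J=1$, so that $S(\epsilon;G^*)=S(\epsilon;w)=S_{\rm tr}(r)$ for $\epsilon<\epsilon_0$.*

*Proof.* See Appendix A.1. ∎

**Remark.** The machine giving the upper bound reads its input through a finite scalar quantizer and is otherwise a finite table. A ReLU network can interpolate any finite table. Behind this quantizer, the machine is therefore an RNN in the sense of [1] with $\lceil\log S_{\rm tr}(r)\rceil$ binary hidden units.

To go beyond the packing bound, we introduce a random letter. Let $0<r<1$ and $n=\lceil1/r\rceil$. Choose a spacing $s\in(r,1/(n-1))$ and put $z=1-(n-1)s\in(0,r)$. We call the disjoint intervals
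$$[ks,ks+z],\qquad 0\le k<n,$$
*teeth*. An *$r$-comb variable* $X$ is uniformly distributed on their $2n$ endpoints, and $Z(X)$ denotes the tooth containing $X$. A nearly optimal description of $X$ must identify the tooth and say almost nothing else.

**Lemma 3.4.** *Let $X$ be an $r$-comb variable and $Q$ a finitely valued random variable. Suppose that $X\in I(Q)$ almost surely, where the $I(q)$ are intervals of length at most $r$. Then $\iota:=\mathsf I(X;Q)-\log n\ge0$, and*
$$\mathbb P\big(Z(X)\not\subset I(Q)\big)\le n\sqrt{2\iota}.$$

*Proof.* List the endpoints as $x_0<\dots<x_{2n-1}$, and let $B$ be the parity of the index of $X$. Since $x_{i+2}-x_i=s>r$, the conditional law of $X$ given $Q=q$ is supported on one point or on two consecutive points. Hence $(Q,B)$ determines $X$, and
$$\mathsf I(X;Q)=\log(2n)-\mathsf H(B|Q)=\log n+\mathsf I(B;Q).$$
Thus $\iota=\mathsf I(B;Q)\ge0$. Put $\pi_i(q)=\mathbb P(X=x_i,Q=q)$ and $d(q)=\sum_i(-1)^i\pi_i(q)$. The inequalities of Pinsker and Jensen give $\sum_q|d(q)|\le\sqrt{2\iota}$.

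The values $q$ with one-point support have total probability at most $\sum_q|d(q)|$. Next fix $1\le k<n$, and let $\mathcal Q_k$ consist of the values with support $\{x_{2k-1},x_{2k}\}$. Every other value has its support entirely to the left or entirely to the right of the gap between these two points. The alternating sum of the probabilities of $X$ vanishes on each side of the gap, so
$$\sum_{q\in\mathcal Q_k}\pi_{2k-1}(q)=\sum_{q\text{ left}}d(q),\qquad\sum_{q\in\mathcal Q_k}\pi_{2k}(q)=-\sum_{q\text{ right}}d(q).$$
Consequently $\mathbb P(Q\in\mathcal Q_k)\le\sum_q|d(q)|$. Outside these $n$ exceptional events, the support consists of both endpoints of $Z(X)$. ∎

We can now characterize the weight sequences for which the covering number is attained.

**Theorem 3.5.** *Let $w$ be summable. Then $S(\epsilon;w)\ge N(\epsilon;w)$ for all sufficiently small $\epsilon$. Equality holds for all sufficiently small $\epsilon$ if and only if $w[\ell]/w[\ell+1]\in\mathbb N$ for every $\ell\ge1$.*

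*Proof.* The inequality and the sufficiency of the condition follow from Lemmata 3.2 and 3.3, with $t_\ell=r_\ell$.

Suppose that $\beta:=w[\ell]/w[\ell+1]\notin\mathbb N$ for some $\ell\ge1$. There are arbitrarily large $m\in\mathbb N$ with $\vartheta:=\operatorname{fr}(m\beta)<\operatorname{fr}(\beta)$. For such an $m\ge2$, choose $\epsilon$ so that $1/r_\ell=\lfloor m\beta\rfloor$, and assume that some $r$-tracker has $N=\prod_in_i$ states.

Feed it independent letters $X_T,\dots,X_1$, where $X_i$ is an $r_i$-comb variable, and let $Q$ be the resulting state. By (2) and Lemma 3.4,
$$\log N\ge\mathsf H(Q)\ge\log N+\sum_i\iota_i.$$
So every state has positive probability and all $\iota_i$ vanish. Hence each $I_i(q)$ contains a tooth of age $i$, and each such tooth lies in some $I_i(q)$. The intervals are closed and finite in number, so both statements persist when the spacings decrease to $r_i$. By (3), every limiting tooth of age $\ell$ then shares an interval of length $r_{\ell+1}$ with a limiting tooth of age $\ell+1$.

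In units of $r_\ell$, this interval has length $\beta$. The teeth of age $\ell$ are $[k,k+1]$, and those of age $\ell+1$ are $[k\beta,(k+1)\beta-\vartheta]$. Consider the tooth $[\lfloor\beta\rfloor,\lfloor\beta\rfloor+1]$. Together with the first tooth of age $\ell+1$, it spans a length $\lfloor\beta\rfloor+1>\beta$. Together with any other, it spans at least $2\beta-\vartheta-\lfloor\beta\rfloor>\beta$. This is a contradiction. ∎

## 4 State complexity of ELFM systems

Throughout this section, $w[\ell]=a\beta^{-\ell}$ and $A:=aD/\epsilon$. Thus $r_\ell=\beta^\ell/A$ and $T=\log A/\log\beta+O(1)$. We put $V:=\sum_{\ell\le T}\log(1/r_\ell)$. Since $\sum_{\ell\le T}r_\ell=O(1)$,
$$\log N(\epsilon;w)=V+O(1)=\frac{\log^2A}{2\log\beta}-\frac12\log A+O(1).\tag{4}$$

### 4.1 The lower bound

In an expansion to an integer base, the remainder of a uniform random number stays uniform given the digits. The following constant measures how closely this can be imitated in base $\beta$. Unlike in the expansions of Rényi [17], the digits may be real and randomized.

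**Definition 4.1.** For a random vector $(U_1,\dots,U_n)$ in $[0,1]^n$, set $\xi_j:=\beta U_{j-1}-U_j$ for $j\ge2$, and
$$\lambda_j:=-\mathsf h(U_j\mid\xi_2,\dots,\xi_j)\in[0,\infty],\qquad 1\le j\le n.$$
Let $\Lambda_n$ be the infimum of $\sum_{j\le n}\lambda_j$ over all such vectors, and define
$$\kappa(\beta):=\lim_{n\to\infty}\frac{\Lambda_n}{n}=\sup_n\frac{\Lambda_n}{n}.\tag{5}$$

Here $\lambda_j$ is the mean relative entropy of the conditional law of $U_j$ with respect to the uniform law. It cannot increase when conditioning is dropped. Hence $\Lambda_{n+m}\ge\Lambda_n+\Lambda_m$, and (5) is justified by Fekete's lemma.

**Lemma 4.2.** *One has $\log S_{\rm tr}(r)\ge V+\Lambda_T$.*

*Proof.* Feed a minimal tracker independent uniform letters $X_1,X_2,\dots$, and let $Q_t$ be its state after $t$ letters. Summing (2) over $t\le m+T-1$ gives
$$(m+T-1)\log|\mathcal Q|\ge\sum_{i=1}^m\sum_{\ell=1}^T\mathsf I(X_i;Q_{i+\ell-1}).\tag{6}$$

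Fix $i$. For $\ell\le T$ and $j=T+1-\ell$, put
$$Y_\ell:=\min I_\ell(Q_{i+\ell-1}),\qquad U_j:=\frac{X_i-Y_\ell}{r_\ell}\in[0,1].$$
Then $\xi_j=(Y_\ell-Y_{\ell+1})/r_\ell$, so $Y_\ell,\dots,Y_T$ determine $\xi_2,\dots,\xi_j$. Moreover, $Y_\ell,\dots,Y_T$ are functions of $Q_{i+\ell-1}$ and of later letters, which are independent of $(X_i,Q_{i+\ell-1})$. By data processing,
$$\mathsf I(X_i;Q_{i+\ell-1})\ge-\mathsf h(X_i\mid Y_\ell,\dots,Y_T)=\log\frac1{r_\ell}-\mathsf h(U_j\mid Y_\ell,\dots,Y_T)\ge\log\frac1{r_\ell}+\lambda_j.$$
Each inner sum in (6) is therefore at least $V+\Lambda_T$. Let $m\to\infty$. ∎

For $k\in\mathbb N$ and $0\le\theta<1$, define
$$\chi(k+\theta):=\log\frac{\sqrt{k+\theta}}{(1-\theta)\sqrt k+\theta\sqrt{k+1}}.$$
By strict concavity of the square root, $\chi$ is positive except at the integers.

**Lemma 4.3.** *For every $\beta>1$,*
$$\sup_{m\in\mathbb N}\chi(\beta^m)\le\kappa(\beta)\le\min\left\{\frac12,\frac2{\beta(\beta-1)}\right\}.$$
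*Moreover, $\kappa(\beta)=0$ if and only if $\beta\in\mathbb N$.*

*Proof.* See Appendix A.2. ∎

In particular, $\liminf_{\beta\downarrow1}\kappa(\beta)\ge\chi(\sqrt2)>0.02$. If $\beta\to\infty$ while staying a fixed distance away from the integers, both bounds are of order $\beta^{-2}$.

### 4.2 The matching upper bound

We need a zero-error tree code. The following variant of hierarchical type covering [14] is proved in the appendix for completeness. The subscript $\le j$ denotes restriction to the first $j$ symbols of a string.

**Lemma 4.4.** *Fix $n$, finite sets $\mathcal X,\mathcal Y$, and a finite list of pairs $(W,P)$, where $W$ is a channel from $\mathcal X$ to $\mathcal Y^n$ and $P$ is a distribution on $\mathcal Y^n$. Assume that, for each pair and each $j\le n$, the quantity*
$$R_j:=\mathsf D\big(W_{\le j}(\cdot|x)\,\|\,P_{\le j}\big)$$
*is finite and independent of $x$. Then, for any pairs $(W^m,P^m)$, $1\le m\le K$, from the list, there is a map $\Gamma=(\Gamma^m)_{m\le K}:\mathcal X^K\to(\mathcal Y^n)^K$ such that:*

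1. *$W^m(\Gamma^m(x)\mid x_m)>0$ for all $x$ and $m$;*
2. *for each $j$, the map $\Gamma_{\le j}:=(\Gamma^m_{\le j})_{m\le K}$ takes at most $2^{\sum_mR_j^m+o(K)}$ values.*

*The term $o(K)$ is uniform over the choice of pairs.*

*Proof.* See Appendix A.3. ∎

Applying such a code to blocks of consecutive letters would require an input buffer. A buffer of length $K$ wastes on the order of $K^2$ bits, while we can afford to lose only $o(T)$. We avoid the buffer by coding together different digits of different letters, namely those that are about to be forgotten at the same time.

**Lemma 4.5.** *As $\epsilon\to0$, one has $\log S_{\rm tr}(r)\le V+(\kappa(\beta)+o(1))T$.*

*Proof.* Fix $\eta\in(0,1/4)$ and an integer $M\ge\beta/\eta^2$, and put $n:=\lfloor\log(\eta^2M)/\log\beta\rfloor$. By (5), we can choose $(U_1,\dots,U_n)$ with $\sum_j\lambda_j\le n\kappa(\beta)+1$. Below, $C$ denotes constants depending only on $\beta$ and $\eta$.

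*Step 1: We split the letters into digits.* Let $d_1,d_2,\dots\in\{0,\dots,M-1\}$ be the base-$M$ digits of a letter, with all digits of the letter $1$ equal to $M-1$. Partition the ages $1,\dots,T$ into the sets
$$\mathcal L_m:=\{\ell\ge1:M^{-m}\le r_\ell<M^{1-m}\},\qquad 1\le m\le K+1,$$
where $1\in\mathcal L_{K+1}$. For $\ell\in\mathcal L_m$, put $\rho_\ell:=M^mr_\ell\in[1,M)$. At this age it suffices to know $d_1,\dots,d_{m-1}$ and an interval of length $\rho_\ell$ containing $[d_m,d_m+1]$. Note that
$$\log(1/r_\ell)=(m-1)\log M+\log(M/\rho_\ell).\tag{7}$$

For $m\le K$, let $\ell_m\in\mathcal L_m$ be the age with $\eta M/\beta<\rho_{\ell_m}\le\eta M$. We call $\ell_m-j+1$, $1\le j\le n$, the *core ages*. They belong to $\mathcal L_m$ and satisfy $\rho_\ell\ge1/\eta$. The set $\mathcal L_m$ contains at most $C$ other ages, and those younger than the core satisfy $\rho_\ell\le\beta/\eta$.

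*Step 2: We construct a channel for each digit.* Fix $m\le K$ and put $s_j:=\lfloor(1-2\eta)\rho_{\ell_m}\rfloor\beta^{1-j}$. At the core age $\ell=\ell_m-j+1$,
$$(1-3\eta)\rho_\ell\le s_j\le\rho_\ell-2.\tag{8}$$
Let $E$ be uniform on $[0,1)$ and independent of the $U_j$. The channel $W^m$ maps a digit $d$ to the string
$$y_j:=d-z_j,\qquad z_j:=\lfloor s_jU_j+E\rfloor,\qquad 1\le j\le n.$$
Since $0\le z_j\le\lceil s_j\rceil$, (8) gives
$$[d,d+1]\subset[y_j,y_j+\rho_\ell].\tag{9}$$

Under $P^m$, let $y_1$ be uniform on $\mathcal Y_0:=\mathbb Z\cap[-\eta M,M-1]$, and let $(y_j-y_1)_j$ be independent of $y_1$ and distributed as $(z_1-z_j)_j$. For every $d$, the relative entropy in Lemma 4.4 equals
$$R_j^m=\log|\mathcal Y_0|-\mathsf H\big(z_j\mid(z_i-z_j)_{i<j}\big).$$

We bound this by the dithering argument of [15]. The variable $F:=\operatorname{fr}(s_jU_j+E)$ is uniform and independent of $\xi:=(\xi_2,\dots,\xi_j)$. We have $z_i-z_j=\lfloor s_iU_i-s_jU_j+F\rfloor$ and $s_iU_i-s_{i+1}U_{i+1}=s_{i+1}\xi_{i+1}$. The differences $z_i-z_j$, $i<j$, are thus functions of $(F,\xi)$, and
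$$\mathsf H\big(z_j\mid(z_i-z_j)_{i<j}\big)\ge\mathsf H(z_j\mid F,\xi)=\mathsf h(s_jU_j+E\mid\xi)\ge\log s_j-\lambda_j.$$
Together with (8), this yields
$$R_j^m\le\log\frac M{\rho_\ell}+\lambda_j+\log\frac{1+\eta}{1-3\eta}.\tag{10}$$
The pair $(W^m,P^m)$ depends on $m$ and $\epsilon$ only through the integer $s_1\le M$. Lemma 4.4 therefore applies and provides a map $\Gamma$.

*Step 3: We assemble the tracker.* Extend the input to the left by the letter $1/2$. At time $t$, form the *batch* $x^{(t)}\in\{0,\dots,M-1\}^K$ whose $m$-th entry is the digit $d_m$ of the letter of age $\ell_m-n+1$. The state at time $t$ has three parts.

- **(a)** For each $m$ and each age $\ell\in\mathcal L_m$, it holds the digits $d_1,\dots,d_{m-1}$ of the letter of that age. It also holds $d_m$ if $m=K+1$ or $\ell\le\ell_m-n$.
- **(b)** For $1\le j\le n$, it holds $\Gamma_{\le j}(x^{(t-n+j)})$.
- **(c)** For $m\le K$ and each $\ell\in\mathcal L_m$ with $\ell>\ell_m$, it holds $\lfloor y_1/((\beta-1)\rho_{\ell_m})\rfloor$. Here $y_1$ is the first symbol that $\Gamma$ assigned to the digit $d_m$ of the letter of age $\ell$.

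This state can be updated. Part (a) is obtained from the old part (a) and the new letter. The entries of the new batch are all present in the old part (a). The other entries of (b) are truncations of old ones, and (c) is obtained from the old (b) and (c).

The state also has the required accuracy. The $m$-th entry of $x^{(t-n+j)}$ belongs to the letter whose current age is $\ell_m-j+1$, so (9) covers the core ages. Part (c) locates $[d_m,d_m+1]$ in an interval of length $\beta\rho_{\ell_m}\le\rho_\ell$. At all other ages, $d_m$ is known exactly.

*Step 4: We count the states.* Compared with (7), the non-core ages cost at most $C$ extra bits for each $m\le K$. The ages in $\mathcal L_{K+1}$ cost a number of extra bits that is bounded independently of $\epsilon$. Part (b) is bounded by Lemma 4.4 and (10). Hence
$$\log|\mathcal Q|\le V+K\left(n\kappa(\beta)+n\log\frac{1+\eta}{1-3\eta}+C\right)+o(K).$$
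Since $Kn\le T$,
$$\limsup_{\epsilon\to0}\frac{\log S_{\rm tr}(r)-V}{T}\le\kappa(\beta)+\log\frac{1+\eta}{1-3\eta}+\frac Cn.$$
Let $M\to\infty$ and then $\eta\to0$. ∎

We are ready to state the main result for ELFM systems.

**Theorem 4.6.** *Let $w[\ell]=a\beta^{-\ell}$ and $A=aD/\epsilon$. As $\epsilon\to0$,*
$$\log S(\epsilon;w)=\frac{\log^2A}{2\log\beta}+\left(\frac{\kappa(\beta)}{\log\beta}-\frac12+o(1)\right)\log A.$$
*Equivalently,*
$$S(\epsilon;w)=N(\epsilon;w)\,\epsilon^{-\kappa(\beta)/\log\beta+o(1)}.$$
*If $\beta\notin\mathbb N$, then $\kappa(\beta)>0$. If $\beta\in\mathbb N$, then $S(\epsilon;w)=N(\epsilon;w)$ for all small $\epsilon$. The same statements hold for $S(\epsilon;G^*)$ with one fixed $G^*\in\mathcal G(w)$.*

*Proof.* Lemmata 4.2 and 4.5 give $\log S_{\rm tr}(r)=V+(\kappa(\beta)+o(1))T$. Now apply (4), Lemmata 3.3 and 4.3, and Theorem 3.5. ∎

**Remark.** Joint coding is necessary in general. Consider a delay line that stores each letter separately, using nested interval partitions $\mathcal P_\ell$, and let $d=\operatorname{dist}(\beta,\mathbb Z)$. A cell of $\mathcal P_{\ell+1}$ made of $k$ cells of $\mathcal P_\ell$ has length at most $r_\ell\min\{k,\beta\}\le r_\ell(k+\beta-d)/2$. Summing over the cells gives
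$$r_\ell|\mathcal P_\ell|+(1-d/\beta)\,r_{\ell+1}|\mathcal P_{\ell+1}|\ge2.$$
All the numbers $r_\ell|\mathcal P_\ell|$ are at least one, and one of any two consecutive ones is at least $(1-d/(2\beta))^{-1}$. The delay line thus uses at least $V+\lfloor T/2\rfloor d/(2\beta)$ bits. By Lemma 4.3, it has too many states by a power of $1/\epsilon$ whenever $d(\beta-1)>8$.

## 5 State complexity of PLFM systems

Let $w[\ell]=a(1+\ell)^{-p}$ and $\tau:=(aD/\epsilon)^{1/p}$. For $J\in\mathbb N_0$, let $F_J(\tau)$ be the value of $\log S_{\rm tr}$ for the profile $((\ell+J)/\tau)^p$, $\ell\ge1$. This quantity is non-decreasing in $\tau$ and non-increasing in $J$. For fixed $J>1/p$ and small $\epsilon$, Lemma 3.3 gives
$$F_J(\tau)\le\log S(\epsilon;G^*)\le\log S(\epsilon;w)\le F_0(\tau).\tag{11}$$
Both $\log N(\epsilon;w)$ and $\sum_{\ell\ge1}\log\lceil(\tau/\ell)^p\rceil$ equal $(c_p+o(1))\tau$, by convergence of Riemann sums, where
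$$c_p:=\int_0^1\log\lceil v^{-p}\rceil\,dv=\sum_{k\ge1}k^{-1/p}\log\left(1+\frac1k\right).$$

**Lemma 5.1.** *The limit $\gamma_p:=\lim_{\tau\to\infty}F_J(\tau)/\tau$ exists and does not depend on $J$.*

*Proof.* See Appendix A.4. ∎

A positive fraction of the letters is now stored with boundedly many bits. The ceilings in (1) therefore contribute to the leading term, and the uniform inputs of Lemma 4.2 do not capture them. We instead fill the memory with comb variables and show that it cannot be cleared as fast as new letters arrive.

**Theorem 5.2.** *Let $w[\ell]=a(1+\ell)^{-p}$ with $p>0$. As $\epsilon\to0$,*
$$\log S(\epsilon;w)=(\gamma_p+o(1))\left(\frac{aD}\epsilon\right)^{1/p},\qquad\text{where}\quad c_p<\gamma_p\le\frac1{1-2^{-1/p}}.$$
*In particular, $\log S(\epsilon;w)/\log N(\epsilon;w)\to\gamma_p/c_p>1$. The same statements hold for $S(\epsilon;G^*)$ with one fixed $G^*\in\mathcal G(w)$.*

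*Proof.* The asymptotic formula follows from (11) and Lemma 5.1. Lemma 3.2, with each $t_\ell$ a power of two, gives
$$c_p\le\gamma_p\le\int_0^1\lceil\log v^{-p}\rceil\,dv=\sum_{j\ge0}2^{-j/p}.$$
Assume, for a contradiction, that $\gamma_p=c_p$. Minimal trackers for $r_\ell=(\ell/\tau)^p$ then satisfy
$$\log|\mathcal Q|=\sum_{\ell\le T}\log n_\ell+o(\tau).\tag{12}$$
Fix $\delta\in(0,1)$ and put $\Delta:=\lfloor\delta\tau\rfloor$. Below, $C$ denotes constants depending only on $p$, and $\tau\to\infty$ with $\delta$ fixed.

*Step 1: We fill the memory.* Write $1/r_\ell=n_\ell-1+\theta_\ell$ with $\theta_\ell\in(0,1]$. Call the age $\ell\le T$ *locked* if
$$r_{\ell+\Delta}<(1+\theta_\ell)\,r_\ell.$$
Two teeth of an $r_\ell$-comb with spacing $s$ span at least $1-(n_\ell-2)s$, which tends to $(1+\theta_\ell)r_\ell$ as $s\downarrow r_\ell$. At each locked age, choose $s$ so that no interval of length $r_{\ell+\Delta}$ contains two teeth. At the other ages, choose any admissible $s$.

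Feed the tracker independent comb variables $X_T,\dots,X_1$, and let $Q$ be the resulting state. By (2) and (12), the quantities of Lemma 3.4 satisfy
$$\sum_\ell\iota_\ell=o(\tau).\tag{13}$$

*Step 2: We supply new letters.* Continue with $\Delta$ independent uniform letters, reaching the state $Q'$. This state locates each new letter in an interval of length at most $\delta^p$, so it carries at least $p\log(1/\delta)$ bits of information about each of them. Put $e_\ell:=\log n_\ell-\mathsf I(X_\ell;Q')$. Applying (2) to $Q'$ and using (12), we obtain
$$\sum_{\ell\le T}e_\ell\ge p\delta\tau\log(1/\delta)-o(\tau).\tag{14}$$

*Step 3: We bound the information released by the old letters.* Given $Q'$ and whether $X_\ell$ is a left or a right endpoint, at most $\lceil r_{\ell+\Delta}/r_\ell\rceil$ values of $X_\ell$ remain possible. Hence
$$e_\ell\le\log\big\lceil(1+\delta\tau/\ell)^p\big\rceil.\tag{15}$$
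Choose $L=L(p)\ge1$ with $(1+y)^p\le1+1.1\,py\le2$ for $0\le y\le1/L$. Since $\int_0^L\log(1+1/v)\,dv<\infty$, (15) shows that the ages $\ell\le L\delta\tau$ contribute at most $C\delta\tau$ to (14). At the remaining ages, $e_\ell\le1$ and $n_\ell\le\lceil\delta^{-p}\rceil$.

Suppose that such an age is locked. By (3) and Lemma 3.4, the inclusions
$$Z(X_\ell)\subset I_\ell(Q)\subset I_{\ell+\Delta}(Q')$$
fail with probability at most $n_\ell\sqrt{2\iota_\ell}$. The last interval contains at most one tooth, so $Q'$ determines $Z(X_\ell)$ up to this error probability. By Fano's inequality, $e_\ell$ is bounded by a quantity that tends to zero with $\iota_\ell$, uniformly over these ages. In view of (13), their total contribution is at most $o(\tau)$.

It remains to count the unlocked ages $\ell>L\delta\tau$. Put $v=\ell/\tau$ and $k=n_\ell-1$, so that $1\le k\le\delta^{-p}$ and $v=(k+\theta_\ell)^{-1/p}$. Being unlocked implies
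$$\theta_\ell\le1.1\,p\delta/v\le1.1\,p\delta\,(k+1)^{1/p}.$$
By the mean value theorem,
$$0\le k^{-1/p}-v\le\frac{\theta_\ell}{p}\,k^{-1-1/p}\le\frac{1.1\,\delta}{k}\left(1+\frac1k\right)^{1/p}.$$
Summing these interval lengths over $k\le\delta^{-p}$ shows that there are at most $1.1\,p\delta\tau\ln(1/\delta)+C\delta\tau+\delta^{-p}$ such ages. Each contributes at most one bit.

Inserting the three contributions into (14), dividing by $\delta\tau$, and letting $\tau\to\infty$ yields
$$p\log(1/\delta)\le(1.1\ln2)\,p\log(1/\delta)+C.$$
Since $1.1\ln2<0.77$, this is false for small $\delta$. ∎

## 6 Conclusion

Table 1 compares the bits needed to describe the past once with the bits needed to keep such a description up to date. For $p=1$, for example, $c_1=1.814\ldots<\gamma_1\le2$.

| Weights $w[\ell]$ | Leading term of $\log N$ | $\log S-\log N$ |
|---|---|---|
| $a\beta^{-\ell}$, $\beta\in\mathbb N$ | $\log^2A/(2\log\beta)$ | $0$ |
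| $a\beta^{-\ell}$, $\beta\notin\mathbb N$ | $\log^2A/(2\log\beta)$ | $\sim\kappa(\beta)\log A/\log\beta$ |
| $a(1+\ell)^{-p}$ | $c_pA^{1/p}$ | $\sim(\gamma_p-c_p)A^{1/p}$ |

*Table 1: State complexity for small $\epsilon$, with $A=aD/\epsilon$.*

Rounding every entry of the delay line in [1] to accuracy of order $\epsilon$ takes asymptotically at least $T\log A$ bits. This is twice the optimum for ELFM systems and exceeds the optimum by a factor of order $\log A$ for PLFM systems. We have not determined the value of $\gamma_p$, and we know no closed form for $\kappa(\beta)$ at non-integer $\beta$.

## A Proofs

### A.1 Proof of Lemma 3.3

Given an $r$-tracker, evaluate $g$ at the current input, rounded to within $\epsilon$, and at the midpoints of the intervals $I_\ell(q[t-1])$, scaled back to $[-D,D]$. The weighted error at lag $\ell\ge1$ is at most $w[\ell]Dr_\ell=\epsilon$. This proves the upper bound.

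For the lower bound, we construct a system whose $J$ most recent inputs select a question about the earlier ones. Put $c=w[J-1]$. Choose $L=2^{i_0}\ge J$ with
$$\sum_{i\ge i_0}2Dw[2^i]\,\lceil2^{i/J}\rceil\le cD,$$
and set $\alpha=cD/(6L)$ and $\epsilon_0=\alpha^2/(4D)$.

We define *probes*, each of which is a function of a single quantity $v=w[\ell]u_\ell$ with $\ell\ge J$. For $\ell\ge L$, the only probe is $v$ itself. For $J\le\ell<L$, there are three:
$$\operatorname{dist}(v,2\alpha\mathbb Z),\qquad\operatorname{dist}(v-\alpha/2,2\alpha\mathbb Z),\qquad\alpha v/D.$$
All probes are $1$-Lipschitz for $\|\cdot\|_w$. If $|v-v'|\le\alpha/2$, one of the two distance functions has no breakpoint strictly between $v$ and $v'$, and so changes by exactly $|v-v'|$. If $|v-v'|>\alpha/2$, the third probe changes by more than $2\epsilon_0$. Thus, for $\epsilon<\epsilon_0$,
$$|\phi(u)-\phi(u')|\le2\epsilon\ \text{ for all probes }\phi\quad\Longrightarrow\quad w[\ell]\,|u_\ell-u'_\ell|\le2\epsilon\ \text{ for all }\ell\ge J.\tag{16}$$

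Assign to each probe $\phi$ an axis-parallel cube in $\mathbb R^J$ of side $2\sup|\phi|$. The cubes for $2^i\le\ell<2^{i+1}$, $i\ge i_0$, fit into one cube of side $2Dw[2^i]\lceil2^{i/J}\rceil$. The sides of the cubes for $\ell<L$ add up to at most $6L\alpha=cD$. All cubes can therefore be placed in $[-cD,cD]^J$ with disjoint interiors. Their centers $\zeta_\phi$ satisfy
$$\|\zeta_\phi-\zeta_\psi\|_\infty\ge\sup|\phi|+\sup|\psi|\qquad(\phi\ne\psi).$$

Define $g(u):=\phi(u)$ whenever $c(u_0,\dots,u_{J-1})=\zeta_\phi$. By the last inequality, $g$ is $1$-Lipschitz for $\|\cdot\|_w$ on the set of these $u$. A real-valued Lipschitz function on a subset of a metric space extends to the whole space with the same constant [18]. Extend $g$, subtract $g(0)$, and let $G^*$ be the resulting system.

Suppose that two words lead to the same state of a machine that $\epsilon$-approximates $G^*$. Append to both the $J$ inputs that select $\phi$. The final outputs coincide, so the two values of $\phi$ differ by at most $2\epsilon$. The letter that had age $\ell$ now sits at lag $\ell+J-1$. By (16), the machine is an $(r_J,r_{J+1},\dots)$-tracker. Finally, the hypothesis for $J=1$ is equivalent to summability of $w$, by Cauchy condensation. ∎

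### A.2 Proof of Lemma 4.3

*Lower bound.* Write $\beta^m=k+\theta$ and $\mu=(1-\theta)\sqrt k+\theta\sqrt{k+1}$. Let $\varphi(v)$ equal $\sqrt{k+1}$ if $\operatorname{fr}(v)<\theta$ and $\sqrt k$ otherwise. Then, for every $c\in\mathbb R$,
$$\int_0^1\varphi(u+c)\,du=\mu,\qquad\int_0^1\frac{du}{\varphi(\beta^mu)}=\frac\mu{\beta^m}.$$
The difference $\beta^mU_j-U_{j+m}$ is a function of $\xi_{j+1},\dots,\xi_{j+m}$. Applying Gibbs' inequality $-\mathsf h(U)\ge\mathbb E\log f(U)-\log\int_0^1f$ conditionally, we get
$$\lambda_{j+m}\ge\mathbb E\log\varphi(\beta^mU_j)-\log\mu,\qquad\lambda_j\ge-\mathbb E\log\varphi(\beta^mU_j)-\log\frac{\mu}{\beta^m}.$$
Hence $\lambda_j+\lambda_{j+m}\ge2\chi(\beta^m)$. Summing over $j\le n-m$ gives $\Lambda_n\ge(n-m)\chi(\beta^m)$.

In particular, $\kappa(\beta)>0$ for $\beta\notin\mathbb N$. For $\beta\in\mathbb N$, taking $U_1$ uniform and $U_j=\operatorname{fr}(\beta U_{j-1})$ makes every $\lambda_j$ zero.

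*The bound $1/2$.* Apply Lemma 3.2 with $\log(1/t_\ell)=\lceil\log(1/r_\ell)+\phi\rceil-\phi$. The mean of $\log(r_\ell/t_\ell)$ over $\phi\in[0,1)$ is $1/2$. Some $\phi$ therefore gives $\log S_{\rm tr}(r)\le V+T/2+O(1)$, and Lemma 4.2 yields $\kappa(\beta)\le1/2$.

*The bound $2/(\beta(\beta-1))$.* We construct $U_j$ together with a finitely valued record $\Omega_j$ that determines $\xi_2,\dots,\xi_j$. Given $\Omega_j$, the variable $U_j$ will be uniform on an interval $[b_j,b_j+s_j]\subset[0,1]$. Start with $U_1$ uniform on $[0,1]$. Given $\Omega_j$, the variable $Y=\beta(U_j-b_j)$ is uniform on $[0,L]$, where $L=\beta s_j$.

If $L<1$, put $U_{j+1}=Y$ and keep the record. The conditional relative entropy of $U_{j+1}$ is $\log(1/L)\le1/L$, and $s_{j+1}=L$.

Otherwise write $L=k+\theta$ with $k\in\mathbb N$ and $0\le\theta<1$. For $0\le i<k$, give the interval $[i,i+1)$ weight $k-i$ and the interval $[\theta+i,\theta+i+1)$ weight $i+1$. The total weight covering $y\in[0,L)$ is $k$ if $\operatorname{fr}(y)<\theta$, and $k+1$ otherwise. Choose an interval containing $Y$ with probability proportional to its weight, and let $U_{j+1}$ be the distance of $Y$ from its left endpoint.

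The record and this choice determine $\xi_{j+1}$. Given both, $U_{j+1}$ has a density $f$ equal to $(k+1)/L$ on an interval of length $\theta$ and to $k/L$ on the rest of $[0,1]$. Its relative entropy is at most
$$\log\int_0^1f^2=\log\left(1+\frac{\theta(1-\theta)}{L^2}\right)\le\frac1{L^2}.$$
The density $f$ is a mixture of the uniform law on $[0,1]$ and, with weight $\theta/L$, the uniform law on the short interval. Draw the mixture label from its conditional law given $U_{j+1}$, and append the choice and the label to the record.

Let $m_j:=\mathbb E[s_j^{-1}\mathbf 1_{\{s_j<1\}}]$. Both cases give $m_{j+1}\le\mathbb E[1/L]\le(1+m_j)/\beta$. Since $m_1=0$, we have $m_j\le1/(\beta-1)$ for all $j$. Separating $s_j=1$ from $s_j<1$, we conclude that
$$\lambda_{j+1}\le\frac1{\beta^2}+\frac{m_j}\beta\le\frac2{\beta(\beta-1)}.$$
∎

### A.3 Proof of Lemma 4.4

Let $W$ and $P$ now denote the products of the $W^m$ and of the $P^m$. Write $\mathbf y_j\in\mathcal Y^K$ for the vector of $j$-th symbols. With $R_0^m=0$, put
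$$t_j:=\sum_m(R_j^m-R_{j-1}^m)+K^{2/3}\ge0.$$
Under $W(\cdot|x)$, the variable
$$\log\frac{W(\mathbf y_j\mid\mathbf y_{<j},x)}{P(\mathbf y_j\mid\mathbf y_{<j})}\tag{17}$$
is a sum of $K$ independent, uniformly bounded terms, and its mean is $t_j-K^{2/3}$. Let $\mathcal T_x$ be the set of outputs of positive probability for which (17) is at most $t_j$ for every $j$. For large $K$, Chebyshev's inequality gives $W(\mathcal T_x|x)\ge1/2$ for all $x$.

Call a prefix $\mathbf y_{\le j}$ *good for $x$* if it has positive probability and $W(\mathcal T_x\mid\mathbf y_{\le j},x)\ge2^{-j-1}$. The empty prefix is good. If $\mathbf y_{<j}$ is good, its good extensions have conditional $W$-probability at least $2^{-j}-2^{-j-1}=2^{-j-1}$. Each of them begins an element of $\mathcal T_x$, so their conditional $P$-probability is at least $2^{-t_j-j-1}$.

Draw $\lceil2^{t_j+j+1}K|\mathcal X|\rceil$ extensions independently from $P(\cdot|\mathbf y_{<j})$. For a given $x$ for which $\mathbf y_{<j}$ is good, none of them is good with probability at most $e^{-K|\mathcal X|}<|\mathcal X|^{-K}$. Some draw therefore contains a good extension for every such $x$.

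Starting from the empty prefix, repeat this at every node that is good for some $x$. The resulting tree has at most $2^{\sum_mR_j^m+o(K)}$ nodes at depth $j$, and it contains a good node of depth $n$ for every $x$. Let $\Gamma(x)$ be such a node. ∎

### A.4 Proof of Lemma 5.1

We show that, for $\tau\ge2$, $m\in\mathbb N$, and a constant $C=C(p,J)$,
$$F_0(m\tau)\le m\big(F_J(\tau)+C\log\tau\big).\tag{18}$$
By monotonicity in $\tau$, this implies $\limsup F_0(\tau)/\tau\le\liminf F_J(\tau)/\tau$. Since $F_J\le F_0$, the lemma follows.

Put $\eta=\min\{p,1\}\,\tau^{-p-1}$ and $\ell_0=(J+2)m$. Keep the letters of ages $\ell\le\ell_0$ in a buffer, each as a dyadic cell of the largest length not exceeding $\min\{\eta,(\ell/(m\tau))^p\}$. These partitions are nested. As $\sum_{\ell\le m}\log(m/\ell)\le m\log e$, the buffer takes at most $Cm\log\tau$ bits.

Behind the buffer, run $m$ copies of a tracker attaining $F_J(\tau)$. When a cell with left endpoint $\hat u$ leaves the buffer, update their states by
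$$(q_1,\dots,q_m)\mapsto(\sigma(q_m,\hat u),q_1,\dots,q_{m-1}).$$
A letter of age $\ell>\ell_0$ has age $\lceil(\ell-\ell_0)/m\rceil\le\ell/m-J-1$ in its own copy. With $v=\ell/(m\tau)\ge2/\tau$, it is thus located in an interval of length $(v-1/\tau)^p+\eta$. For $v\le1$, the mean value theorem gives
$$v^p-(v-1/\tau)^p\ge p\,\tau^{-p-1}\ge\eta,$$
so this length is at most $v^p$. For $v>1$ nothing is required. We have constructed a tracker for the profile $(\ell/(m\tau))^p$, which proves (18). ∎

## References

[1] Y. Pan, C. Hutter, and H. Bölcskei, "Metric-entropy limits on the approximation of nonlinear dynamical systems," arXiv:2407.01250.

[2] S. Boyd and L. O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Trans. Circuits Syst.*, vol. 32, 1985.

[3] T. Allard and H. Bölcskei, "Metric entropy of ellipsoids in Banach spaces: Techniques and precise asymptotics," arXiv:2504.18321.

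[4] G. Pola, A. Girard, and P. Tabuada, "Approximately bisimilar symbolic models for nonlinear control systems," *Automatica*, vol. 44, 2008.

[5] D. C. Tarraf, "An input-output construction of finite state $\rho/\mu$ approximations for control design," arXiv:1302.6289.

[6] G. Delimpaltadakis and G. Gleizer, "An information theory of finite abstractions and their fundamental scalability limits," arXiv:2512.03977.

[7] L. Zhang and C. Xu, "What can a recurrent state safely forget?" arXiv:2609.23366.

[8] Y. Song, "The cost of long memory: State, context, and stability complexity in sequence models," arXiv:2610.08816.

[9] M. C. Paull and S. H. Unger, "Minimizing the number of states in incompletely specified sequential switching functions," *IRE Trans. Electron. Comput.*, vol. EC-8, 1959.

[10] P. Feng and C. Meng, "Recursive memory for prediction and generation," arXiv:2611.13760.

[11] V. N. Koshelev, "Hierarchical coding of discrete sources," *Probl. Peredachi Inf.*, vol. 16, 1980.

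[12] W. H. R. Equitz and T. M. Cover, "Successive refinement of information," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[13] B. Rimoldi, "Successive refinement of information: Characterization of the achievable rates," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[14] E. Tuncel, J. Nayak, and K. Rose, "On hierarchical type covering," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[15] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[16] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[17] A. Rényi, "Representations for real numbers and their ergodic properties," *Acta Math. Acad. Sci. Hungar.*, vol. 8, 1957.

[18] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.
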